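\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{The Price of Small Support: Tight Bounds for Randomized Set Selection with Group Fairness Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Small Support in Fair Set Selection}
\institute{}
\maketitle

\begin{abstract}
Algorithms that select people, products or content often have to treat many groups fairly, and a lottery over selections can meet quotas that no single selection meets. Tang and Yuan showed how to compute such lotteries for general utility functions. Their solutions may use as many sets as there are groups. We determine what is lost when a lottery over sets of size $k$ must serve $m$ groups with only $s$ sets. Nothing can be guaranteed if $sk<m$, so we assume $sk/m\to\infty$. For monotone submodular utilities, the fraction of the optimum and of every quota that can always be retained tends to $1-1/e$ when $s=o(\log m)$. It tends to $e/(e+1)$ throughout the range $\log m\ll s\ll m$, and to $e/(e+1-\theta)$ when $s/m\to\theta\in(0,1]$. For XOS and subadditive utilities the answer is a staircase. The fraction tends to $1/(\lfloor 1/a\rfloor+1)$ when $s=m^a$ with $0<a<1$, and to $1/(2-\theta)$ when $s/m\to\theta\in(0,1]$. In each regime we find the whole trade-off between utility and fairness. The impossibility results come from explicit examples and need no complexity assumption.
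\end{abstract}

\section{Introduction}
Selection algorithms decide who sits on a committee, who hears of an opportunity and which items represent a data set. When several groups have a stake in the outcome, randomization helps to treat them fairly \cite{becker,diana,salem}. A lottery is easier to use when it has few outcomes. Each outcome may have to be prepared or approved in advance, and a short list can be published and drawn from in public \cite{flanigan}.

Tang and Yuan \cite{tang} formulated a general problem of this kind, called \textbf{P.0}. The input consists of a global utility $f$, group utilities $g_1,\dots,g_m$ and quotas $\alpha_1,\dots,\alpha_m$. A lottery is a $(\rho,\mu)$-approximation if, in expectation, it earns a $\rho$ fraction of the optimal global utility and a $\mu$ fraction of each quota. They proved that a $(\rho,\mu)$ guarantee for maximizing weighted sums of the utilities carries over to \textbf{P.0}. Under a cardinality constraint this gives $(1-1/e,1-1/e)$ for monotone submodular utilities, and $(1-1/e,1)$ when the $g_t$ are modular.

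These ratios match the hardness of maximizing a single submodular function. The size of the lottery, however, leaves room for improvement. Carath\'eodory's theorem reduces it to $m+2$ sets at no cost, and we ask how much further it can be reduced. Table~\ref{tab} gives the answer. Our contributions are as follows.

\begin{table}[t]
\centering
\caption{The limit of the largest $c$ such that every instance has a $(c,c)$-approximation with at most $s$ sets, as $m\to\infty$ and $sk/m\to\infty$.}
\label{tab}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
Number of sets $s$ & Submodular & XOS or subadditive\\
\hline
$o(\log m)$ & $1-1/e$ & $0$\\
$\omega(\log m)$ and $m^{o(1)}$ & $e/(e+1)$ & $0$\\
$m^a$, $0<a<1$ & $e/(e+1)$ & $1/(\lfloor 1/a\rfloor+1)$\\
$\theta m$, $0<\theta\le1$ & $e/(e+1-\theta)$ & $1/(2-\theta)$\\
\hline
\end{tabular}
\end{table}

\begin{itemize}
\item For submodular utilities, $\omega(\log m+m/k)$ sets retain a fraction tending to $e/(e+1)\approx0.731$. This exceeds the factor $1-1/e$ given by the correlation gap. No lottery with $o(m)$ sets does better in the worst case, and we find the exact curve for a linear number of sets (Theorem~\ref{thm:sub}).
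\item For XOS and subadditive utilities, the retained fraction jumps from $1/(J+1)$ to $1/J$ when $s$ passes $(m\ln^{J-1}m)^{1/J}$, for every integer $J\ge2$. The upper and lower bounds agree on these thresholds, including the logarithmic factor (Theorem~\ref{thm:xos}).
\item For submodular $f$ and modular $g_t$, the trade-off for $\log m\ll s\ll m$ is the line $\rho+\mu/e=1$ (Theorem~\ref{thm:mod}). Thus the guarantee $(1-1/e,1)$ of \cite{tang} cannot be improved by a constant with $o(m)$ sets, even with unlimited computation.
\item In the examples behind these theorems, weighted sums of the utilities are easy to maximize exactly. They therefore limit any version of the reduction of \cite{tang} that outputs few sets, even one with an exact subroutine.
\end{itemize}

\paragraph{Additional Related Work.}
The closest general result is the sampling theorem of Alth\"ofer \cite{althofer} and of Lipton and Young \cite{lipton}. It preserves $m$ expectations with $O(\eps^{-2}\log m)$ outcomes, up to $\eps$ times the \emph{range} of each utility. Additive guarantees of this kind appear in robust optimization \cite{chen} and in recent work on learning lotteries \cite{teh}. They give no multiplicative guarantee for \textbf{P.0}, because a quota may be met through rare outcomes of very large value.

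At the other extreme, a single set achieves $1-1/e-\eps$ for $m$ submodular objectives when $k$ exceeds $m$ by logarithmic factors \cite{udwani,spaeh}. These works build on \cite{cvz} and compare with the best single set. Randomized solutions for several submodular objectives are computed in \cite{krause,becker}, and gaps between randomized and deterministic fair solutions are studied in \cite{diana,salem}. Adamczyk, Ueltzen and Vondr\'ak \cite{adamczyk} construct small distributions that compete with the uniform distribution for all non-negative submodular functions. We know of no earlier tight multiplicative bound against an arbitrary lottery in the range $\log m\ll s<m$.

Several of our tools are borrowed. Lemma~\ref{lem:spread} refines the correlation gap argument of \cite{ccpv} by treating rare large values separately, in the spirit of the core--tail decomposition of \cite{liyao}. The coverage functions in our examples are familiar from oracle lower bounds \cite{msv}. The set system in Section~\ref{sec:xos} is a folklore example with no small hitting set. Lemma~\ref{lem:barrier} combines the barrier method of \cite{bss} with the distorted greedy weights of \cite{harshaw}.

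\section{Preliminaries and Problem Statement}
Let $V$ be a finite set of items and $\F=\{S\subseteq V:|S|\le k\}$. All utilities are non-negative and monotone. We write $g(v\mid A)=g(A\cup\{v\})-g(A)$. A function $g$ is \emph{submodular} if $g(v\mid A)$ is non-increasing in $A$, and \emph{modular} if it is a sum of non-negative item weights. It is \emph{XOS} if it is a maximum of modular functions, and \emph{subadditive} if $g(A\cup B)\le g(A)+g(B)$ for all $A,B$. Submodular functions and XOS functions are subadditive.

A \emph{lottery} $x$ is a probability distribution on $\F$, and $g(x)=\sum_S x_Sg(S)$. It is \emph{$s$-sparse} if its support has at most $s$ sets. The problem of \cite{tang} is the following.

\begin{center}
\fbox{\begin{minipage}{0.7\textwidth}
\small
\textbf{P.0} $\ \max f(x)$ over lotteries $x$ on $\F$\\
\textbf{subject to:} $g_t(x)\ge\alpha_t$ for all $t\in[m]$.
\end{minipage}}
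\end{center}

The formulation in \cite{tang} also allows total probability below one. This makes no difference, since unused probability can be given to any set in the support. We consider feasible instances and denote the optimal value by $OPT$. A lottery $y$ is a \emph{$(\rho,\mu)$-approximation} if $f(y)\ge\rho\, OPT$ and $g_t(y)\ge\mu\alpha_t$ for all $t\in[m]$.

\begin{definition}
Fix a class of utilities. A pair $(\rho,\mu)\in[0,1]^2$ is \emph{attainable} for $(m,k,s)$ if every feasible instance from the class, with $m$ groups and budget $k$, has an $s$-sparse $(\rho,\mu)$-approximation.

Now let $k$ and $s$ be functions of $m$. A closed set $R\subseteq[0,1]^2$ is the \emph{limit region} if each pair in its interior is attainable for all large $m$, and each pair outside $R$ is unattainable for all large $m$.
\end{definition}

If $sk<m$, no pair with $\mu>0$ is attainable. Indeed, take $V=[m]$, $g_t(S)=|S\cap\{t\}|$ and $\alpha_t=1/m$. Any $s$ feasible sets miss some item, and its group receives nothing.

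\section{Sparse Approximations for P.0}
For $\kappa\ge1$ define
\[
R(\kappa)=\bigl\{(\rho,\mu)\in[0,1]^2:\ \max\{\rho,\mu\}+(\kappa-1)\mu\le1\bigr\}.
\]
This region consists of the pairs dominated by a point of the segment from $(1,0)$ to $(1/\kappa,1/\kappa)$. Our main results follow. In all three, $m\to\infty$, $s\ge2$ and $sk/m\to\infty$.

\begin{theorem}\label{thm:sub}
For submodular utilities the limit region is $R(\kappa)$, where
\begin{enumerate}
\item[(a)] $\kappa=e/(e-1)$ if $s=o(\log m)$;
\item[(b)] $\kappa=1+(1-\theta)/e$ if $s=\omega(\log m)$ and $s/m\to\theta\in[0,1]$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:xos}
Let $s_J=(m\ln^{J-1}m)^{1/J}$. For XOS utilities, and also for subadditive utilities, the limit region is $R(\kappa)$, where
\begin{enumerate}
\item[(a)] $\kappa=J$ if $J\ge2$ is a fixed integer, $s=\omega(s_J)$ and $s=o(s_{J-1})$;
\item[(b)] $\kappa=2-\theta$ if $s/m\to\theta\in(0,1]$.
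\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:mod}
Let $f$ be submodular and the $g_t$ modular. If $s=\omega(\log m)$ and $s/m\to\theta\in[0,1]$, then the limit region is
\[
\{(\rho,\mu)\in[0,1]^2:\ \rho+(1-\theta)\mu/e\le1\}.
\]
\end{theorem}

This section develops the tools common to the proofs. Section~\ref{sec:app} applies them to Theorems~\ref{thm:sub} and~\ref{thm:xos}, and the appendix proves Theorem~\ref{thm:mod}.

\paragraph{Reducing to a single ratio.}
Put $g_0=f$ and $d=m+1$. Call a lottery $y$ a \emph{$c$-cover} of $x$ if $g_t(y)\ge c\,g_t(x)$ for $t=0,\dots,m$.

\begin{lemma}\label{lem:mix}
Fix the utilities and $\kappa\ge1$. Suppose that every lottery has an $s'$-sparse $(1/\kappa)$-cover.
\begin{enumerate}
\item[(i)] For each $(\rho,\mu)\in R(\kappa)$ there is an $(s'+1)$-sparse $(\rho,\mu)$-approximation.
\item[(ii)] For each integer $0\le h\le m+2$, every lottery has an $(s'+h)$-sparse $(1/\kappa')$-cover, where $\kappa'=1+(\kappa-1)(1-\frac{h}{m+2})$.
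\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $x$ be optimal, and let $S^*$ maximize $f$ on its support, so that $f(S^*)\ge OPT$. Use the cover of $x$ with probability $\kappa\mu\le1$, and $S^*$ otherwise. Group $t$ receives at least $\mu\alpha_t$. The global utility is at least $(\mu+1-\kappa\mu)OPT\ge\rho\,OPT$.

(ii) By Carath\'eodory's theorem in $\mathbb{R}^{m+1}$, we may assume that $x$ is $(m+2)$-sparse. Write $x=(1-\eta)x'+\eta x''$, where $x'$ is supported on the $h$ most probable sets and $\eta\le1-h/(m+2)$. Let $y''$ be the cover of $x''$. The measure $(1-\eta)x'+\kappa\eta y''$ gives each utility at least its value under $x$. Its mass is $1+(\kappa-1)\eta\le\kappa'$, so normalizing it gives the required cover. \qed
\end{proof}

We use part (ii) when $s/m\to\theta\in(0,1]$. In that case $k\to\infty$, and we take
\begin{equation}\label{eq:split}
s'=\bigl\lceil m/\min\{\sqrt k,\,m^{1/3}\}\bigr\rceil,\qquad h=\min\{s-1-s',\,m+2\}.
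\end{equation}
Then $m^{2/3}\le s'=o(m)$, $s'k/m\to\infty$ and $h/(m+2)\to\theta$.

When constructing a cover of $x$, we ignore utilities with $g_t(x)=0$ and scale the others so that $g_t(x)=1$. For submodular utilities we first subtract $g_t(\emptyset)$. For $c\le1$, a $c$-cover for the shifted utilities is also one for the original utilities.

\paragraph{Replacing a random set by a short list.}
Sampling serves the groups whose values have small variance. The next lemma also serves the other groups, provided that large variance comes with a small set of large value. The more likely such a group is to be missed, the cheaper it is to compensate.

\begin{lemma}\label{lem:repair}
Let $0<\eps\le1/4$, and let $n$ be an integer such that
\begin{equation}\label{eq:U}
U:=\frac{\eps^2n}{4\ln(8d)}\ge\frac1\eps .
\end{equation}
Let $Z$ be a random feasible set. For each $t$, let $Y_t$ be a random variable and $M_t,\tau_t\ge0$ numbers with
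\[
0\le Y_t\le g_t(Z),\qquad \Var\,Y_t\le M_t\,\E Y_t,\qquad \tau_t\le\min\{1,\E Y_t\}.
\]
Suppose that, for some integer $r\ge24d/(\eps^3n)$, each $t$ with $M_t>U$ has a set $Q_t$ with $|Q_t|\le k/r$ and $g_t(Q_t)\ge M_t$. Then some $2n$-sparse lottery $y$ satisfies $g_t(y)\ge\tau_t-3\eps$ for all $t$.
\end{lemma}
The assumption on $r$ is vacuous when all $M_t\le U$. The variance condition holds whenever $Y_t\le M_t$.
\begin{proof}
Scale $Y_t$ down so that $\E Y_t=\tau_t$. This preserves the hypotheses and gives $\E Y_t^2\le1+M_t$. Draw $n$ independent copies $Z_1,\dots,Z_n$ of $Z$. Say that $t$ \emph{fails} if $\sum_jg_t(Z_j)<n(\tau_t-\eps)$.

Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have
\[
\E e^{-\lambda Y_t}\le\exp\bigl(-\lambda\tau_t+\lambda^2(1+M_t)/2\bigr)\qquad(\lambda\ge0).
\]
Markov's inequality with $\lambda=\eps/(1+M_t)$ gives the standard bound \cite{maurer}
\begin{equation}\label{eq:tail}
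\Pr[t\text{ fails}]\le\exp\Bigl(-\frac{\eps^2n}{2(1+M_t)}\Bigr).
\end{equation}
If $M_t\le U$, this is at most $\exp(-\eps^2n/(4U))=1/(8d)$.

If $M_t>U$ and $t$ fails, let it request $\lceil n/M_t\rceil\le\lceil\eps n\rceil$ copies of $Q_t$. By \eqref{eq:tail} and $ue^{-u}\le1/e$, its expected number of requests is at most
\[
1+\frac n{M_t}\exp\Bigl(-\frac{\eps^2n}{4M_t}\Bigr)\le1+\frac4{e\eps^2}\le\frac3{\eps^2}.
\]
Hence, with probability at least $3/4$, no $t$ with $M_t\le U$ fails and the total number of requests is at most $24d/\eps^2\le r\lceil\eps n\rceil$. Fix such an outcome.

Deal the requested copies cyclically into $\lceil\eps n\rceil$ new sets, one index $t$ after another. Each new set is a union of at most $r$ copies, so it is feasible. The copies of one $Q_t$ enter different sets. By monotonicity, the new sets have total value at least $n$ for each failed $t$.

The full list has at most $(1+2\eps)n\le 2n$ sets, and its total value is at least $n(\tau_t-\eps)$ for every $t$. The uniform lottery on the list gives $g_t(y)\ge\tau_t-3\eps$. \qed
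\end{proof}

\paragraph{A common family of examples.}
Let $V$ consist of $N$ disjoint \emph{blocks} $B_1,\dots,B_N$ with $k$ items each. The \emph{share} of block $j$ in $S$ is $a_j(S)=|S\cap B_j|/k$. The shares of a feasible set sum to at most one. For non-empty $T\subseteq[N]$ define
\[
c_T(S)=1-\prod_{j\in T}(1-a_j(S)),\qquad u_T(S)=\max_{j\in T}a_j(S).
\]
The function $u_T$ is XOS. The value $c_T(S)$ is the probability that $S$ meets a set formed by drawing one item uniformly from each block of $T$. So $c_T$ is a coverage function and is submodular.

In every example, $f$ is $c_{[N]}$ or $u_{[N]}$, and each group has utility $c_T$ or $u_T$ with quota $|T|/N$. We repeat groups if there are fewer than $m$. The uniform lottery on the blocks meets all quotas, and $OPT=1$. One group always has utility $f$, so a $(\rho,\mu)$-approximation $y$ has $f(y)\ge\max\{\rho,\mu\}$. To exclude the pairs outside $R(\kappa)$, it therefore suffices to show that every $s$-sparse such $y$ satisfies
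\begin{equation}\label{eq:goal}
f(y)+(\kappa-1)\mu\le1+o(1).
\end{equation}

Each of these utilities obeys $g(S)\le\sum_ja_j(S)g(B_j)$. Hence any non-negative combination of them is maximized over $\F$ by a block, and the subproblem \textsc{FairMax} of \cite{tang} is solved exactly by trying all blocks.

\section{Applications}\label{sec:app}
For each class we first construct covers and then give matching examples. The examples work for every $k$.

\subsection{Submodular Utilities}\label{sec:sub}
Fix a lottery $x$. A \emph{draw} first picks a source set $S$ from $x$. It then returns each item of $S$ with probability $1/k$, and a null item of no value with the remaining probability. Let $v$ be the item returned. Submodularity and monotonicity give $\sum_{w\in S}g(w\mid A)\ge g(S)-g(A)$. So for every fixed set $A$ and every family $\mathcal G\subseteq\F$,
\begin{equation}\label{eq:draw}
\E\bigl[\mathbf 1[S\in\mathcal G]\,g(v\mid A)\bigr]\ge\frac1k\sum_{S\in\mathcal G}x_S\bigl(g(S)-g(A)\bigr).
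\end{equation}

Let $Z$ be the feasible set formed by $k$ independent draws $v_1,\dots,v_k$. It is well known that $Z$ loses at most a $1/e$ fraction of the value of $x$. We need the sharper fact that the value coming from rare outcomes suffers almost no loss.

\begin{lemma}\label{lem:spread}
Let $g$ be submodular with $g(\emptyset)=0$ and $g(x)=1$. For $U>0$ put $\Lambda=\sum_{S:\,g(S)\le U}x_Sg(S)$, and let $M=\max_{v}g(\{v\})$. Then
\[
\E g(Z)\ge1-\frac\Lambda e-\frac1U,\qquad \Var\,g(Z)\le M\,\E g(Z).
\]
\end{lemma}
\begin{proof}
Call a draw \emph{light} if its source has value at most $U$, and \emph{heavy} otherwise. A draw is heavy with probability $p\le1/U$. Let $A_i$ consist of the items returned by the light draws among the first $i$. By \eqref{eq:draw},
\[
\E g(A_i)-\E g(A_{i-1})\ge\frac{\Lambda-\E g(A_{i-1})}k .
\]
It follows that $\E g(A_k)\ge(1-(1-1/k)^k)\Lambda\ge(1-1/e)\Lambda$.

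Let $Z_{-i}$ be the set formed by all draws except the $i$th. Add the heavy draws to $A_k$ one at a time. When draw $i$ is added, the current set is contained in $Z_{-i}$. Therefore
\[
g(Z)\ge g(A_k)+\sum_{i=1}^k\mathbf 1[\text{draw $i$ is heavy}]\;g(v_i\mid Z_{-i}).
\]
Draw $i$ is independent of $Z_{-i}$. By \eqref{eq:draw} and monotonicity, each summand has expectation at least $(1-\Lambda-p\,\E g(Z))/k$. Thus $(1+p)\E g(Z)\ge1-\Lambda/e$, which implies the first claim.

For the second claim we use the Efron--Stein inequality \cite{blm}. It says that a function $X$ of independent variables has $\Var X\le\sum_i\E(X-X_i)^2$ whenever $X_i$ does not depend on the $i$th variable. Take $X=g(Z)$ and $X_i=g(Z_{-i})$. Then $0\le X-X_i\le M$, and
\[
\sum_i(X-X_i)\le\sum_ig(v_i\mid\{v_1,\dots,v_{i-1}\})=X.
\]
Hence $\Var X\le M\,\E X$. \qed
\end{proof}

\paragraph{Constructing the cover.}
Suppose that $s=\omega(\log m)$ and $sk/m\to\infty$. Fix $\eps\in(0,1/4]$ and put $n=\lfloor(s-1)/4\rfloor$. For large $m$, condition \eqref{eq:U} holds and $k\ge24d/(\eps^3n)$. Let $\Lambda_t$ be the quantity of Lemma~\ref{lem:spread} for $g_t$, with $U$ given by \eqref{eq:U}. We apply Lemma~\ref{lem:repair} twice.
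\begin{itemize}
\item Use a set $S$ distributed as $x$, with $Y_t=\min\{g_t(S),U\}$, $M_t=U$ and $\tau_t=\Lambda_t$. Call the resulting lottery $y^1$.
\item Use the set $Z$ above, with $Y_t=g_t(Z)$ and $\tau_t=1-\Lambda_t/e-\eps$. Take $r=k$, let $Q_t$ be a best singleton for $g_t$, and let $M_t=g_t(Q_t)$. Lemma~\ref{lem:spread} verifies the hypotheses. Call the resulting lottery $y^2$.
\end{itemize}
The lottery $y=(y^1+ey^2)/(e+1)$ has at most $4n\le s-1$ sets. The weights are chosen so that $\Lambda_t$ cancels:
\[
g_t(y)\ge\frac{(\Lambda_t-3\eps)+e\,(1-\Lambda_t/e-4\eps)}{e+1}\ge\frac e{e+1}-4\eps .
\]
Since $\eps$ was arbitrary, we have proved the following.

\begin{proposition}\label{prop:subcover}
Let the utilities be submodular, $s=\omega(\log m)$ and $sk/m\to\infty$. Then every lottery has an $(s-1)$-sparse $(\frac e{e+1}-o(1))$-cover.
\end{proposition}

For smaller $s$ we use the next lemma, which is proved in the appendix.

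\begin{lemma}\label{lem:barrier}
Let the utilities be submodular, $s\ge1$ and $0<\eps\le1/2$. Then every lottery has an $s$-sparse $(1-\frac1e-2\eps-\frac d{\eps sk})$-cover.
\end{lemma}

\paragraph{An example for fewer than $m$ sets.}
Take $N=m-1$ blocks. Group $j\le N$ has the modular utility $a_j=c_{\{j\}}=u_{\{j\}}$ and quota $1/N$. The last group has utility $f$. Let $y$ be an $s$-sparse $(\rho,\mu)$-approximation, and write $a^*(S)=\max_ja_j(S)$.

For each set in the support of $y$, mark one block of largest share. At least $N-s$ blocks remain unmarked. Their total share in a support set $S$ is at most $1-a^*(S)$. Adding their fairness constraints gives
\begin{equation}\label{eq:marked}
\mu\,(1-s/N)\le1-a^*(y).
\end{equation}
If $f=u_{[N]}$, the right side equals $1-f(y)$.

Now let $f=c_{[N]}$. We claim that $1-f(S)\ge(1-a^*(S))/e$ for every feasible $S$. This is clear if $a^*=1$. Otherwise every block satisfies
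\[
1-a_j\ge e^{-a_j/(1-a_j)}\ge e^{-a_j/(1-a^*)}.
\]
The shares other than one largest share sum to at most $1-a^*$. Their factors in $\prod_j(1-a_j)$ therefore multiply to at least $1/e$, which proves the claim. Combining it with \eqref{eq:marked} gives the following.

\begin{proposition}\label{prop:linear}
In this example, $f(y)+\mu(1-s/N)/e\le1$ if $f=c_{[N]}$, and $f(y)+\mu(1-s/N)\le1$ if $f=u_{[N]}$. Both inequalities use only the quotas of the modular groups.
\end{proposition}

\paragraph{An example for $o(\log m)$ sets.}
Take $N=\lfloor\log_2m\rfloor$ blocks and $f=c_{[N]}$. Create a group with utility $c_T$ for every non-empty $T\subseteq[N]$. Put $\delta=\sqrt{s/N}=o(1)$ and $\lambda=1/(1-\delta)$.

Given an $s$-sparse $(\rho,\mu)$-approximation $y$, let $T$ consist of the blocks whose share is at most $\delta$ in every support set. At most $s/\delta=\delta N$ blocks are excluded, so the quota of $c_T$ is at least $1-\delta$.

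Fix a support set $S$, and put $b=\sum_{j\in T}a_j(S)$ and $\pi=\prod_{j\in T}(1-a_j(S))$. As above, $\pi\ge e^{-\lambda b}$. Since $b\le1$, convexity gives
\[
c_T(S)=1-\pi\le\pi(e^{\lambda b}-1)\le\pi b\,(e^\lambda-1).
\]
On the other hand, $1-f(S)\ge\pi\bigl(1-\sum_{j\notin T}a_j(S)\bigr)\ge\pi b$. Averaging over $y$ yields $\mu(1-\delta)\le(e^\lambda-1)(1-f(y))$, and hence the following.

\begin{proposition}\label{prop:log}
If $s=o(\log m)$, this example forces $f(y)+\mu/(e-1)\le1+o(1)$.
\end{proposition}

\paragraph{Proof of Theorem~\ref{thm:sub}.}
Propositions~\ref{prop:log} and~\ref{prop:linear} give \eqref{eq:goal} in cases (a) and (b), respectively. For attainability, by Lemma~\ref{lem:mix}(i) it suffices to find $(s-1)$-sparse $(1/\kappa-o(1))$-covers. In case (a), apply Lemma~\ref{lem:barrier} with $s-1\ge s/2$ sets. In case (b) with $\theta=0$, apply Proposition~\ref{prop:subcover}. If $\theta>0$, apply that proposition with the $s'$ of \eqref{eq:split}, and then Lemma~\ref{lem:mix}(ii). \qed

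\subsection{XOS and Subadditive Utilities}\label{sec:xos}
The submodular cover used two scales, whole sets and single items. A subadditive utility may value a union of pieces no more than the best piece. Each scale then serves only a limited range of probabilities, and we need $J$ scales. Throughout this subsection, $J\ge2$ is fixed, $s=\omega(s_J)$ and $s=o(s_{J-1})$. In particular $s=o(m)$.

\paragraph{Constructing the cover.}
Fix $\eps\in(0,1/4]$, put $n=\lfloor(s-1)/(2J)\rfloor$, and define $U$ by \eqref{eq:U}. Let
\[
b=\Bigl\lceil\bigl(48d/(\eps^3n)\bigr)^{1/(J-1)}\Bigr\rceil,\qquad r_i=b^{i-1}\quad(1\le i\le J).
\]
Then $b\to\infty$ and $b^{J-1}=\Theta(m/s)$. This is $o(k)$ because $sk/m\to\infty$. It is also $o(U^{J-1})$, because $U=\Theta(s/\ln m)$ and $s=\omega(s_J)$. For large $m$ we therefore have
\begin{equation}\label{eq:params}
1/\eps\le b\le\eps U/4,\qquad r_J\le\eps k .
\end{equation}

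Split each set in the support of $x$ into $b$ parts whose sizes are as equal as possible, allowing empty parts. Split each part in the same way, and continue until there are $J$ levels. The set itself is the only part of level $1$, and a part of level $i$ has at most $\lceil k/r_i\rceil$ items. A \emph{random chain} $A_1\supseteq\dots\supseteq A_J$ starts with $A_1$ distributed as $x$, and takes $A_{i+1}$ uniformly among the $b$ parts of $A_i$.

Put $q_1=1$ and $q_i=\lfloor(1-\eps)r_i\rfloor$ for $i\ge2$. By \eqref{eq:params}, for all $i$,
\[
q_i\ge(1-2\eps)r_i\ge r_i/2,\qquad q_i\lceil k/r_i\rceil\le k .
\]
Take $q_i$ independent chains and let $Z^i$ be the union of their level-$i$ members. This set is feasible. For a utility $g$, let $Y^i$ be the largest value of $g$ on these $q_i$ members, truncated at $U$ if $i<J$. Monotonicity gives $Y^i\le g(Z^i)$.

\begin{lemma}\label{lem:scales}
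If $g$ is subadditive and $g(x)=1$, then $\sum_{i=1}^J\min\{1,\E Y^i\}\ge1-3\eps$.
\end{lemma}
\begin{proof}
Along a random chain, let $\sigma$ be the first $i<J$ with $g(A_i)\le U$, and let $\sigma=J$ if there is none.

Suppose first that $\Pr[\sigma>i]>\eps/r_{i+1}$ for some $i<J$. Then $g(A_i)>U$ with probability more than $\eps/r_{i+1}$. We use the inequality $1-(1-p)^q\ge qp/2$, valid for $qp\le1$. Together with \eqref{eq:params} it gives
\[
\E Y^i\ge U\cdot\frac{q_i\eps}{2r_{i+1}}\ge\frac{U\eps}{4b}\ge1,
\]
and the lemma follows.

Otherwise $\Pr[\sigma\ge i]\le\eps/r_i$ for $2\le i\le J$. Put $X_i=g(A_i)\mathbf 1[\sigma=i]$. Subadditivity says that $r_ig(A_i)$ is a submartingale. Stopping it at $\sigma$ gives
\[
\sum_{i=1}^Jr_i\,\E X_i=\E[r_\sigma g(A_\sigma)]\ge\E g(A_1)=1 .
\]
Since $X_i\le U$ for $i<J$, the variable $Y^i$ is at least the maximum of $q_i$ independent copies of $X_i$. In particular $\E Y^1\ge\E X_1$. For $i\ge2$, we count only the outcomes in which exactly one copy is non-zero, and obtain
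\[
\E Y^i\ge q_i\,(1-\eps/r_i)^{q_i-1}\,\E X_i\ge(1-2\eps)(1-\eps)\,r_i\,\E X_i .
\]
Hence $\sum_i\E Y^i\ge1-3\eps$. This bound survives truncating each term at $1$. \qed
\end{proof}

Let $Y_t^i$ denote the variable $Y^i$ for $g=g_t$. Apply Lemma~\ref{lem:repair} to each $Z^i$, with targets $\min\{1,\E Y^i_t\}$. For $i<J$ take $M_t=U$. For $i=J$, let $Q_t$ be a part of level $J$ that maximizes $g_t$, and take $M_t=g_t(Q_t)$ and $r=q_J$. This is allowed because $q_J\ge r_J/2\ge24d/(\eps^3n)$ and $|Q_t|\le k/q_J$.

The average of the $J$ resulting lotteries has at most $2Jn\le s-1$ sets. By Lemma~\ref{lem:scales}, it gives each utility at least $(1-3\eps)/J-3\eps$. This proves the following.

\begin{proposition}\label{prop:xoscover}
Let the utilities be subadditive, $s=\omega(s_J)$, $s=o(s_{J-1})$ and $sk/m\to\infty$. Then every lottery has an $(s-1)$-sparse $(1/J-o(1))$-cover.
\end{proposition}

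\paragraph{An example that forces $J$ scales.}
We build $J$ families of groups that must be served by shares of different magnitudes. Fix $\eps\in(0,1/4]$ and put
\[
L=\Bigl\lfloor\frac{\log_2m}{2J}\Bigr\rfloor,\qquad
W_i=\Bigl\lceil\frac s{\eps^3L}\Bigr\rceil^{i-1}\ \ (1\le i<J),\qquad
W_J=\lfloor m/2\rfloor .
\]
Since $s=o(s_{J-1})$, we have $sW_{J-1}=\Theta(s^{J-1}/\ln^{J-2}m)=o(m)$. So for large $m$,
\begin{equation}\label{eq:W}
sW_{i-1}\le\eps^3LW_i\ \ (2\le i<J),\qquad sW_{J-1}\le\eps^2W_J .
\end{equation}

Take $N=LW_{J-1}W_J$ blocks and $f=u_{[N]}$. The groups are as follows.
\begin{itemize}
\item Level $1$ has one group, with utility $f$.
\item For $2\le i<J$, partition $[N]$ into $W_i$ equal \emph{rows}, and each row into $L$ equal \emph{cells}. Create a group $u_T$ for every non-empty union $T$ of cells from one row.
\item For level $J$, partition $[N]$ into $W_J$ equal rows. Create a group $u_T$ for each row $T$.
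\end{itemize}
For large $m$ we have $s\ge m^{1/J}$, so $W_{J-1}\le m/s\le m^{1-1/J}$. Also $2^L\le m^{1/(2J)}$. The number of groups is thus at most $1+Jm^{1-1/(2J)}+m/2\le m$.

Let $y$ be an $s$-sparse $(\rho,\mu)$-approximation. Say that a share has \emph{class} $1$ if it exceeds $\eps$, and class $i\ge2$ if it lies in $(\eps/W_i,\,\eps/W_{i-1}]$. For $T\subseteq[N]$ define
\[
w_i(T)=\sum_Sy_S\sum_{j\in T}a_j(S)\,\mathbf 1[a_j(S)\text{ has class }i],\qquad w_i=w_i([N]).
\]
The classes are disjoint, so $\sum_iw_i\le1$. Since $f(S)$ is the largest share in $S$, we also have $f(y)\le w_1+\eps$.

We claim that $w_i\ge\mu-3\eps$ for each $i\ge2$. Call a block \emph{favored} if its share exceeds $\eps/W_{i-1}$ in some support set. There are at most $sW_{i-1}/\eps$ favored blocks. If $i<J$, call a row of level $i$ \emph{good} when it has at most $\eps L$ favored blocks. If $i=J$, call it good when it has none. By \eqref{eq:W}, at least $(1-\eps)W_i$ rows are good in either case. Hence some good row $T'$ satisfies
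\[
w_i(T')\le\frac{w_i}{(1-\eps)W_i}.
\]

If $i<J$, obtain $T$ from $T'$ by deleting the cells that contain a favored block. If $i=J$, let $T=T'$. Then $u_T$ is the utility of a group whose quota is at least $(1-\eps)/W_i$. No block of $T$ is favored. So in each support set, the share of any block of $T$ either has class $i$ or is at most $\eps/W_i$. It follows that
\[
\mu\,\frac{1-\eps}{W_i}\le u_T(y)\le\frac\eps{W_i}+\frac{w_i}{(1-\eps)W_i}.
\]
Thus $w_i\ge(1-\eps)^2\mu-\eps\ge\mu-3\eps$, as claimed. Summing over the classes gives the following.

\begin{proposition}\label{prop:stairs}
For large $m$, this XOS example forces $f(y)+(J-1)\mu\le1+3J\eps$.
\end{proposition}

\paragraph{Proof of Theorem~\ref{thm:xos}.}
Part (a) follows from Propositions~\ref{prop:xoscover} and~\ref{prop:stairs} and Lemma~\ref{lem:mix}(i), since $\eps$ is arbitrary. For part (b), Proposition~\ref{prop:linear} with $f=u_{[N]}$ gives \eqref{eq:goal}. Conversely, the $s'$ of \eqref{eq:split} satisfies the hypotheses of Proposition~\ref{prop:xoscover} with $J=2$. Lemma~\ref{lem:mix}(ii) then gives $(s-1)$-sparse $(1/(2-\theta)-o(1))$-covers, and Lemma~\ref{lem:mix}(i) applies. \qed

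\medskip
For $s=\lfloor m^a\rfloor$ with $0<a<1$, part (a) applies with $J=\lfloor1/a\rfloor+1$. An example that defeats $s$ sets also defeats fewer sets, so no fixed $\mu>0$ is attainable when $s=m^{o(1)}$. This completes Table~\ref{tab}.

\medskip\noindent
\textbf{Remark:} Given the lottery $x$ as a list and value oracles for the utilities, the covers of this section can be found in expected polynomial time. The targets $\tau_t$ and the sets $Q_t$ are computed directly from $x$ and the oracles. The experiment in Lemma~\ref{lem:repair} succeeds with probability at least $3/4$, and its success can be checked. The proof of Lemma~\ref{lem:barrier} is a greedy algorithm. Hence these constructions can be run on the output of the algorithm of \cite{tang}, at the cost of a factor $\kappa+o(1)$ in both guarantees.

\section{Discussion on Other Variants}
The positive results use both subadditivity and the freedom to recombine parts of feasible sets. The framework of \cite{tang} also covers settings that lack this structure. In each of the following three, no $\mu>0$ can be guaranteed with fewer than $m$ outcomes.

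\subsection{General Monotone Utilities}
Take $m$ blocks. Let $g_t(S)=1$ if $B_t\subseteq S$ and $g_t(S)=0$ otherwise, with $\alpha_t=1/m$. The uniform lottery on the blocks meets the quotas. A feasible set serves at most one group, so $m-1$ sets leave some group with nothing.

\subsection{Rankings and Assortments}
In sequential submodular maximization the outcomes are rankings. Suppose that every user inspects only the first position, and that group $t$ values only item $t$. The quotas $\alpha_t=1/m$ are feasible, and again each outcome serves at most one group.

In assortment planning under the multinomial logit model, let group $t$ consist of product $t\in[m]$. Give this product preference weight $D^t$ for a large $D$, and give the no-purchase option weight $1$. Offering a uniformly random single product meets the market share quotas $\alpha_t=1/(2m)$. Given fewer than $m$ assortments, some $t$ is the largest index in none of them. Its market share is then at most $1/D$ in each. Hence $\mu\le2m/D$, which tends to zero as $D$ grows.

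\section{Conclusion}
We have determined how much of the utility and fairness of an optimal lottery survives a limit on its support. For submodular utilities the retained fraction stays at $e/(e+1)$ from superlogarithmic to sublinear support. For XOS and subadditive utilities it climbs through the values $1/J$. In both cases, a loss tending to zero requires $(1-o(1))m$ sets in the worst case. Our results do not give the exact constants inside the transition windows $s=\Theta(\log m)$, $s=\Theta(s_J)$ for $J\ge2$, and $sk=\Theta(m)$.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:barrier}}
Recall that $g_t(\emptyset)=0$ and $g_t(x)=1$. We build $s$ sets one after another, each in $k$ steps. Let $\gamma_i=(1-1/k)^{k-i}$, with $\gamma_k=1$. If step $i$ adds the possibly null item $v$ to the current set $A$, we credit utility $t$ with
\[
\gamma_ig_t(A\cup\{v\})-\gamma_{i-1}g_t(A)=\gamma_i\bigl(g_t(v\mid A)+g_t(A)/k\bigr)\ge0 .
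\]
The credits for one set add up to its final value. By \eqref{eq:draw}, the expected credit of a random draw is at least $a:=\gamma_i/k$. Let $\Delta_t=\Delta_t(v)$ be the credit scaled down to have expectation exactly $a$.

We maintain numbers $h_t>0$ with $\sum_t1/h_t\le\eps k$, starting from $h_t=d/(\eps k)$. At the current step put $\delta=a/(1+2\eps)$ and $h'_t=h_t-\delta$. Since $h_t\ge1/(\eps k)\ge2\delta$, we have $h'_t\ge h_t/2$, and so $a\sum_t1/h'_t\le2\eps$. With $P=\sum_t(h'_t)^{-2}$, this gives
\[
\E\sum_t\frac{\Delta_t}{(h'_t)^2}=aP\ge\delta P\cdot\E\Bigl[1+\sum_t\frac{\Delta_t}{h'_t}\Bigr].
\]
Choose an outcome $v$ for which $\sum_t\Delta_t/(h'_t)^2\ge\delta P\,(1+\sum_t\Delta_t/h'_t)$. For this $v$,
\[
\sum_t\Bigl(\frac1{h'_t}-\frac1{h'_t+\Delta_t}\Bigr)
=\sum_t\frac{\Delta_t/(h'_t)^2}{1+\Delta_t/h'_t}
\ge\delta P\ge\sum_t\Bigl(\frac1{h'_t}-\frac1{h_t}\Bigr).
\]
We add $v$ to $A$ and replace each $h_t$ by $h'_t+\Delta_t$. The last display shows that the invariant is preserved.

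The values of $a$ over one set sum to $1-(1-1/k)^k\ge1-1/e$. Each $h_t$ is still positive at the end, so the final sets $S_1,\dots,S_s$ satisfy
\[
\sum_{j=1}^sg_t(S_j)\ge\frac{s(1-1/e)}{1+2\eps}-\frac d{\eps k}.
\]
The uniform lottery on them is the required cover. \qed

\subsection{Proof of Theorem~\ref{thm:mod}}
Take the example of Proposition~\ref{prop:linear} with $f=c_{[N]}$, and replace its last group by a copy of the first. All groups are now modular, and the proposition excludes every pair outside the stated region.

For attainability we use two known facts. Let $x$ be a lottery with item marginals $p$. Let $F(p)$ be the expected value of $f$ when the items are chosen independently with these probabilities. First, $F(p)\ge(1-1/e)f(x)$ \cite{ccpv}. Second, swap rounding \cite{cvz} gives a random set $Z\in\F$ with marginals $p$, with $\Pr[u,v\in Z]\le p_up_v$ for $u\ne v$, and with $\E f(Z)\ge F(p)$.

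Fix $\eps\in(0,1/4]$, and suppose that $s'=\omega(\log m)$ and $s'k/m\to\infty$. We claim that, for large $m$, every lottery $x$ has an $s'$-sparse replacement $y$ with
\begin{equation}\label{eq:mod}
f(y)\ge(1-1/e-3\eps)f(x),\qquad g_t(y)\ge(1-4\eps)g_t(x)\quad(t\in[m]).
\end{equation}
Normalize as before, and apply Lemma~\ref{lem:repair} to $Z$ with $n=\lfloor(s'-1)/2\rfloor$ and $r=k$. For $t\in[m]$ take $Y_t=g_t(Z)$ and $\tau_t=1$. Let $Q_t$ be a best singleton and $M_t=g_t(Q_t)$. Negative correlation gives $\Var\,Y_t\le M_t\E Y_t$.

If $f\le U$ on $\F$, include $Y_0=f(Z)$ with $M_0=U$ and $\tau_0=1-1/e$. Otherwise leave $f$ out, and afterwards mix in a feasible set of value above $U\ge1/\eps$ with probability $\eps$. Both cases give \eqref{eq:mod}.

If $\theta=0$, take $s'=s-1$ and $h=0$. If $\theta>0$, take $s'$ and $h$ from \eqref{eq:split}. Start from an optimal $(m+2)$-sparse lottery $x$, and keep the $h$ sets with the largest values of $x_Sf(S)$. The remaining sets contribute at most $(1-\theta+o(1))OPT$ to $f(x)$. Replace the conditional lottery on them using \eqref{eq:mod}, keeping its total probability unchanged. The result has at most $s-1$ sets.

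Use this lottery with probability $\lambda$, and otherwise use the best set for $f$ in the support of $x$. This gives an $s$-sparse $(\rho,\mu)$-approximation with
\[
\rho=1-\lambda\,(1/e+3\eps)(1-\theta+o(1)),\qquad\mu=\lambda\,(1-4\eps).
\]
Every interior point of the stated region is dominated by such a pair, for a suitable $\lambda\in[0,1]$, small $\eps$ and large $m$. \qed

\begin{thebibliography}{99}
\bibitem{adamczyk} Adamczyk, M., Ueltzen, R., Vondr\'ak, J.: Optimal universal sets for submodular functions. arXiv:2611.23637 (2026)
\bibitem{althofer} Alth\"ofer, I.: On sparse approximations to randomized strategies and convex combinations. Linear Algebra Appl. \textbf{199}, 339--355 (1994)
\bibitem{bss} Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. \textbf{41}(6), 1704--1721 (2012)
\bibitem{becker} Becker, R., D'Angelo, G., Ghobadi, S., Gilbert, H.: Fairness in influence maximization through randomization. arXiv:2010.03438 (2020)
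\bibitem{blm} Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
\bibitem{ccpv} Calinescu, G., Chekuri, C., P\'al, M., Vondr\'ak, J.: Maximizing a submodular set function subject to a matroid constraint. In: IPCO (2007)
\bibitem{cvz} Chekuri, C., Vondr\'ak, J., Zenklusen, R.: Dependent randomized rounding via exchange properties of combinatorial structures. In: FOCS (2010). See also arXiv:0909.4348
\bibitem{chen} Chen, R., Lucier, B., Singer, Y., Syrgkanis, V.: Robust optimization for non-convex objectives. In: NeurIPS (2017)
\bibitem{diana} Diana, E., Dick, T., Elzayn, H., Kearns, M., Roth, A., Schutzman, Z., Sharifi-Malvajerdi, S., Ziani, J.: Algorithms and learning for fair portfolio design. arXiv:2006.07281 (2020)
\bibitem{flanigan} Flanigan, B., Kehne, G., Procaccia, A.D.: Fair sortition made transparent. In: NeurIPS (2021)
\bibitem{harshaw} Harshaw, C., Feldman, M., Ward, J., Karbasi, A.: Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In: ICML (2019)
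\bibitem{krause} Krause, A., Roper, A., Golovin, D.: Randomized sensing in adversarial environments. In: IJCAI (2011)
\bibitem{liyao} Li, X., Yao, A.C.C.: On revenue maximization for selling multiple independently distributed items. PNAS \textbf{110}(28), 11232--11237 (2013)
\bibitem{lipton} Lipton, R.J., Young, N.E.: Simple strategies for large zero-sum games with applications to complexity theory. In: STOC (1994)
\bibitem{maurer} Maurer, A.: A bound on the deviation probability for sums of non-negative random variables. J. Inequal. Pure Appl. Math. \textbf{4}(1) (2003)
\bibitem{msv} Mirrokni, V., Schapira, M., Vondr\'ak, J.: Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In: EC (2008)
\bibitem{salem} Salem, J., Tate, R., Eidenbenz, S.: Stochastic advantage in minimax group-fair combinatorial optimization. arXiv:2410.02589 (2024)
\bibitem{spaeh} Spaeh, F., Miyauchi, A.: An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525 (2025)
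\bibitem{tang} Tang, S., Yuan, J.: Beyond submodularity: A unified framework of randomized set selection with group fairness constraints. arXiv:2304.06596 (2023)
\bibitem{teh} Teh, N., Goldberg, P.W.: Learning lotteries with minimal stakeholder violations from membership queries. arXiv:2610.37828 (2026)
\bibitem{udwani} Udwani, R.: Multi-objective maximization of monotone submodular functions with cardinality constraint. In: NeurIPS (2018). arXiv:1711.06428
\end{thebibliography}
\end{document}
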